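\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Exact Convergence Rates for Nearest Disjoint Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the nearest disjoint centroid method of Fraiman and Li approaches its optimal risk. They proved that approximate empirical risk minimizers are strongly consistent under a second moment assumption. We strengthen their theorem in two directions. (1) For a fixed distribution, the moment assumption can be dropped, and the almost sure rate of an empirical risk minimizer is exactly $\log\log n/n$ whenever the optimal risk is positive and finite. (2) When each feature has a bounded moment of order $q>2$, we find the minimax excess risk up to constant factors for all sample sizes, dimensions, and class probabilities. We also find its exact leading constant as the dimension $p$ grows, provided that rare classes are negligible. Empirical risk minimization attains these bounds once its centroids are truncated. Truncation is unnecessary when every expected class size exceeds a large multiple of $\log p$, and it can be essential below a small multiple of $\log p$.
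\end{abstract}

\section{Introduction}\label{sec:intro}
A centroid classifier summarizes each class by one point and labels a new observation by comparing it with these points. Such classifiers are attractive when there are many more features than samples, as in gene expression studies \citep{tibshirani2002}, and they have optimality properties in some high-dimensional models \citep{hall2010}. In these applications, people usually also want to choose the features from the training data, and this choice has a statistical cost.

The nearest disjoint centroid classifier was introduced by \citet{fraiman2021}, building on their formulation of biclustering \citep{fraiman2020}. It divides the $p$ features among the $k$ classes, and it fits each centroid only on the features given to that class. Their main theorem says that if every class has a finite second moment, then the risk of an approximate empirical risk minimizer tends to the optimal risk almost surely. The proof uses the Wasserstein distance, in the manner of \citet{linder2002} and \citet{biau2008}. Under further assumptions it gives rates that are powers of $n$ with exponents of order $1/p$, which say little when $p$ is large. We are not aware of a sharper result for this method.

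Much more is known about $k$-means clustering. Strong consistency is due to \citet{pollard1981}, and \citet{blanchard2025} showed that it can fail without a second moment. For bounded data, the minimax dependence on the sample size is $n^{-1/2}$ \citep{bartlett1998,biau2008}, while a fixed distribution satisfying regularity conditions allows the rate $1/n$ in probability \citep{chou1994}. Heavy tails have been handled with median-of-means estimators \citep{klochkov2021,hogsgaard2025}. These results concern a different objective, in which no features are selected, and their bounds involve the dimension or the Euclidean norm of the whole feature vector.

In this paper, we find both the almost sure rate and the minimax rate for disjoint centroids. For a fixed distribution, the rate is $\log\log n/n$ in every dimension, with no regularity or uniqueness assumption. For distributions whose features have bounded $q$-th moments and whose class probabilities are $\pi_1\ge\cdots\ge\pi_k$, the minimax excess risk is always of order
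\begin{equation*}
\sum_{j=1}^{k-1}\pi_j\min\left\{1,\frac{\log(2p)}{n\pi_j}\right\}^{\min\{1/2,\,1-2/q\}},
\end{equation*}
and we identify the leading constant. Thus $p$ may be almost exponential in $n$, even if the features are heavy-tailed and arbitrarily dependent. The rarest class is missing from the sum because some class must receive many features, which averages out its noise. The exponent is familiar from the estimation of a mean under heavy tails \citep{devroye2016}, applied here to squared features. The other tools that we borrow are credited where they are used.

We proceed in the following order. Section \ref{sec:problem} recalls the method and fixes notation. Section \ref{sec:theory} states our results and proves the shorter ones. Section \ref{sec:proof1} establishes the almost sure rate, and Section \ref{sec:proof2} establishes the minimax results. Section \ref{sec:discussion} discusses their scope and some open questions.

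\section{Problem Formulation}\label{sec:problem}
Let $2\le k\le p$, and let $(X,Y)\in\mathbb{R}^p\times\{1,\ldots,k\}$ have distribution $\mu$. We write $\pi_j=P(Y=j)$ and number the classes so that $\pi_1\ge\cdots\ge\pi_k>0$. The training data are independent copies $(X_t,Y_t)$, $1\le t\le n$, with empirical distribution $\mu_n$, and $X_{ti}$ is feature $i$ of sample $t$.

Let $\bI=(I_1,\ldots,I_k)$ be a partition of $\{1,\ldots,p\}$ into nonempty sets, and let $\bc=(c_1,\ldots,c_k)$ with $c_j=(c_{ji})_{i\in I_j}$. We write $\ave_{i\in I_j}$ for $|I_j|^{-1}\sum_{i\in I_j}$. The dimensionality-normalized norm of \citet{fraiman2021} is given by $\|x(I_j)-c_j\|_{dn}^2=\ave_{i\in I_j}(x_i-c_{ji})^2$. Their risk and optimal risk are
\begin{equation*}
W(\bI,\bc,\mu)=\int\|x(I_y)-c_y\|_{dn}^2\,d\mu(x,y),\qquad W^*(\mu)=\inf_{\bI,\bc}W(\bI,\bc,\mu).
\end{equation*}
When $W^*(\mu)<\infty$, the excess risk is $\cE(\bI,\bc)=W(\bI,\bc,\mu)-W^*(\mu)$. Given a number $\delta_n\ge0$, a measurable choice $(\bI_n,\bc_n)$ is a $\delta_n$-minimizer if $W(\bI_n,\bc_n,\mu_n)\le W^*(\mu_n)+\delta_n$. A $0$-minimizer is an empirical risk minimizer. Theorem 1 of \citet{fraiman2021} states that $\cE(\bI_n,\bc_n)\to0$ almost surely if $\delta_n\to0$ and
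\begin{equation}\label{eq:second}
\max_{1\le j\le k}\E\left[\|X\|_2^2\mid Y=j\right]\le h<\infty.
\end{equation}

Let $s_{ji}$ be the variance of feature $i$ in class $j$, with $s_{ji}=\infty$ if its second moment is infinite. When $s_{ji}<\infty$, let $m_{ji}$ be the corresponding mean. Let $N_j$ be the number of training samples in class $j$, and let $\hat\pi_j=N_j/n$. The sample mean and the sample variance (with divisor $N_j$) are $\hat m_{ji}$ and $\hat s_{ji}$, and both are set to zero if $N_j=0$. Define
\begin{equation*}
F(\bI)=\sum_{j=1}^k\pi_j\ave_{i\in I_j}s_{ji},\qquad F_n(\bI)=\sum_{j=1}^k\hat\pi_j\ave_{i\in I_j}\hat s_{ji}.
\end{equation*}
Expanding the squares gives
\begin{align}
W(\bI,\bc,\mu)&=F(\bI)+\sum_{j=1}^k\pi_j\ave_{i\in I_j}(c_{ji}-m_{ji})^2,\label{eq:decomp}\\
W(\bI,\bc,\mu_n)&=F_n(\bI)+\sum_{j=1}^k\hat\pi_j\ave_{i\in I_j}(c_{ji}-\hat m_{ji})^2,\nonumber
\end{align}
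where (\ref{eq:decomp}) is read as $\infty$ if $F(\bI)=\infty$. Hence $W^*(\mu)=\min_\bI F(\bI)$ and $W^*(\mu_n)=\min_\bI F_n(\bI)$. A pair $(\bI,\bc)$ is therefore a $\delta_n$-minimizer exactly when
\begin{equation}\label{eq:delta}
\big[F_n(\bI)-W^*(\mu_n)\big]+\sum_{j=1}^k\hat\pi_j\ave_{i\in I_j}(c_{ji}-\hat m_{ji})^2\le\delta_n,
\end{equation}
and both terms on the left are nonnegative.

\section{Theoretical Results}\label{sec:theory}
We begin with a fixed distribution. If $W^*(\mu)=\infty$, then every pair has risk $W^*(\mu)$ and there is nothing to prove. Otherwise, let $\cO=\{\bI:F(\bI)=W^*(\mu)\}$ be the set of optimal partitions. For $\bI\in\cO$, let $\Gamma_\bI$ be the block diagonal matrix with blocks $|I_j|^{-1}\Cov(X(I_j)\mid Y=j)$, and let $\Lambda=\max_{\bI\in\cO}\lambda_{\max}(\Gamma_\bI)$.

\begin{theorem}\label{thm:as}
Let $\mu$ be any distribution with $W^*(\mu)<\infty$, and let $(\bI_n,\bc_n)$ be $\delta_n$-minimizers with $\delta_n\to0$.
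\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\bI_n\in\cO$ for all large $n$, and
\begin{equation*}
\cE(\bI_n,\bc_n)\le(1+o(1))\left(\sqrt{\delta_n}+\sqrt{\frac{2\Lambda\log\log n}{n}}\right)^2.
\end{equation*}
\item If $W^*(\mu)>0$ and $\delta_n=o(\log\log n/n)$, then
\begin{equation*}
0<\limsup_{n\to\infty}\frac{n\,\cE(\bI_n,\bc_n)}{2\log\log n}\le\Lambda\quad a.s.
\end{equation*}
The second inequality is an equality if the optimal partition is unique.
\item If $\cO=\{\bI\}$ and $\delta_n=o(1/n)$, then $n\,\cE(\bI_n,\bc_n)$ converges in distribution to $\|Z\|_2^2$, where $Z\sim\mathcal N(0,\Gamma_\bI)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof1}. Assumption (\ref{eq:second}) implies $W^*(\mu)\le h$ and $\Lambda\le h$, so part (a) contains the theorem of \citet{fraiman2021}.

The time after which $\bI_n\in\cO$ depends on $\mu$, so it is natural to ask for bounds that are uniform in $\mu$. By a rule we mean any measurable, possibly randomized, map from the training data to a pair $(\bI,\bc)$. Under (\ref{eq:second}) alone, the training data do not help in the worst case. The reason is that a rare event can hide a moment, as in \citet{bahadur1956} and Example 1.2 of \citet{klochkov2021}.

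\begin{theorem}\label{thm:two}
For every $n$, we have $\inf_{\text{rules}}\sup_\mu\E\,\cE(\bI,\bc)=h/p$, where the supremum is over all $\mu$ satisfying (\ref{eq:second}).
\end{theorem}

\begin{proof}
Take any partition, permute the features uniformly at random, and use zero centroids. The expected risk is $\E\|X\|_2^2/p\le h/p$.

For the lower bound, fix the class probabilities and $\varepsilon\in(0,1)$. Under $\nu_0$, let $X=0$. For $1\le i\le p$, let $\nu_i$ be the same, except that feature $i$ in class 1 takes each of the values $\pm\sqrt{h/\varepsilon}$ with probability $\varepsilon/2$. Then $\nu_i$ satisfies (\ref{eq:second}), and $W^*(\nu_i)=0$ because feature $i$ can be given to class 2. The excess risk under $\nu_i$ is at least $\pi_1hw_i$, where $w_i=\mathbf 1_{\{i\in I_1\}}/|I_1|$. The laws of the training data under $\nu_i$ and $\nu_0$ are within total variation distance $n\varepsilon$. Since $0\le w_i\le1$ and $\sum_iw_i=1$, some $i$ satisfies $\E_{\nu_i}w_i\ge1/p-n\varepsilon$. Now let $\varepsilon\to0$ and $\pi_1\to1$.
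\end{proof}

We therefore assume slightly more than two moments, but only for one feature at a time. Fix $2<q<\infty$, $\sigma>0$ and $M\ge0$, and let $K=\sigma^2+4M^2$. Let $\cP(\pi)$ be the set of distributions with class probabilities $\pi=(\pi_1,\ldots,\pi_k)$ such that
\begin{equation*}
|m_{ji}|\le M\quad\text{and}\quad\E\left[|X_{1i}-m_{ji}|^q\mid Y_1=j\right]\le\sigma^q\qquad\text{for all }j,i.
\end{equation*}
Some bound on the means is needed, because a class can be absent from the training data. The minimax excess risk is
\begin{equation*}
\cR=\inf_{\text{rules}}\ \sup_{\mu\in\cP(\pi)}\E\,\cE(\bI,\bc).
\end{equation*}
To describe it, let $L=\log(2p)$ and define
\begin{equation*}
\beta=\min\left\{\frac12,1-\frac2q\right\},\qquad a_j=\min\left\{1,\frac{L}{n\pi_j}\right\},\qquad\varphi_j=\pi_ja_j^\beta,\qquad\Phi=\sum_{j=1}^{k-1}\varphi_j.
\end{equation*}
Since $\varphi_1\ge\cdots\ge\varphi_k$, we have
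\begin{equation}\label{eq:sum}
\Phi\le\sum_{j=1}^k\varphi_j\le\Phi+\frac{\Phi}{k-1}\le2\Phi.
\end{equation}
With $f(\theta)=\theta\log\theta-\theta+1$ and $b=1-4/q$, define
\begin{equation*}
C_q=\sup_{0<\theta<1}\frac{1-\theta}{f(\theta)^\beta}\quad\text{if }q\le4,\qquad\qquad C_q=\sqrt{\frac{2b^b}{(1+b)^{1+b}}}\quad\text{if }q>4.
\end{equation*}
On $(0,1)$ we have $f(\theta)\ge(1-\theta)^2/2$, and the ratio of the two sides tends to 1 as $\theta\to1$. So $C_q$ is finite, and $C_4=\sqrt2$. Finally, $\bar\bc$ denotes the truncated centroids, obtained by moving each coordinate of $\bc$ to the nearest point of $[-M,M]$. Our main result is the following.

\begin{theorem}\label{thm:minimax}
There is a constant $A$, depending only on $q$, for which the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For all $n,k,p,\pi$, all $\mu\in\cP(\pi)$, and every $\delta_n$-minimizer,
\begin{equation}\label{eq:upper}
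\E\,\cE(\bI_n,\bar\bc_n)\le C_q\sigma^2\Phi+AK\left(\frac{\Phi}{L^{\beta/2}}+\min\left\{\Phi,\sqrt{\frac{\Phi kL}{n}}\right\}\right)+2\delta_n.
\end{equation}
\item For all $n,k,p,\pi$, we have $\sigma^2\Phi/60\le\cR\le AK\Phi$.
\item Along any sequence of $(n,k,p,\pi)$ with $p\to\infty$ and $kL/n=o(\Phi)$,
\begin{equation*}
\cR=(1+o(1))\,C_q\sigma^2\Phi,
\end{equation*}
and this value is attained by every truncated $\delta_n$-minimizer with $\delta_n=o(\Phi)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof2}. The condition $kL/n=o(\Phi)$ holds if $n\pi_{k-1}/\log p\to\infty$, with any $k\le p$. It also holds if $k$ is bounded and $\log p=o(n)$, with any $\pi$. The truncated minimizer does not use $q$, $\sigma$ or $\pi$.

\begin{corollary}\label{cor:worst}
Let $k$, $p$ and $\pi$ depend on $n$.
\begin{enumerate}[label=(\alph*)]
\item We have $\cR\to0$ if and only if $\sum_{j=1}^k\min\{\pi_j,L/n\}\to0$.
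\item If $p\to\infty$ and $k\log p=o(n)$, then the minimax excess risk over $\bigcup_\pi\cP(\pi)$ is
\begin{equation*}
(1+o(1))\,C_q\sigma^2\left(\frac{(k-1)\log p}{n}\right)^\beta.
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
The sum in (a) equals $\sum_j\pi_ja_j$. By Jensen's inequality, $\sum_j\pi_ja_j\le\sum_j\varphi_j\le(\sum_j\pi_ja_j)^\beta$. So (a) follows from (\ref{eq:sum}) and Theorem \ref{thm:minimax}(b).

For (b), H\"older's inequality gives $\Phi\le((k-1)L/n)^\beta$ for every $\pi$. The right side of (\ref{eq:upper}) is increasing in $\Phi$, which gives the upper bound. For the lower bound, apply Theorem \ref{thm:minimax}(c) with $\pi_k=1/(kL)$ and $\pi_1=\cdots=\pi_{k-1}$.
\end{proof}

Our last result determines, up to a constant factor, the class size at which truncation can be omitted.

\begin{theorem}\label{thm:plain}
\begin{enumerate}[label=(\alph*)]
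\item Suppose that $n\pi_k\ge BL$, where $B=64q/(q-2)$, and that $\mu\in\cP(\pi)$. If the centroids of a $\delta_n$-minimizer are the sample means $\hat m_{ji}$, then (\ref{eq:upper}) holds for $\E\,\cE(\bI_n,\bc_n)$, with a constant $A$ depending only on $q$.
\item Suppose that $1\le n\pi_k\le(\log p)/(2q)$. Then there are $\mu\in\cP(\pi)$ and an empirical risk minimizer with sample mean centroids such that $\E\,\cE(\bI_n,\bc_n)\ge\sigma^2p^{1/q}/n$.
\end{enumerate}
\end{theorem}

By part (a), unmodified empirical risk minimization is asymptotically minimax, with the exact constant, whenever $p\to\infty$ and $n\pi_k/\log p\to\infty$. In contrast, if $k=2$, $\pi_2=1/n$ and $p=\lceil e^{\sqrt n}\rceil$, then the bound in part (b) tends to infinity although $\cR\to0$.

\section{Proof of the Almost Sure Rate}\label{sec:proof1}
We use the law of the iterated logarithm in the following form \citep[Chapter 8]{ledoux1991}. If $S_n$ are the partial sums of i.i.d.\ centered random vectors in $\mathbb{R}^d$ with finite covariance matrix $\Sigma$, then almost surely $S_n/\sqrt{2n\log\log n}$ is bounded and its set of limit points is $\{\Sigma^{1/2}u:\|u\|_2\le1\}$. We also need one lemma.

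\begin{lemma}\label{lem:slln}
Almost surely, $F_n(\bI)\to F(\bI)$ in $[0,\infty]$ for every partition $\bI$.
\end{lemma}

\begin{proof}
Since $\hat\pi_j\to\pi_j>0$, it suffices to show that $\hat s_{ji}\to s_{ji}$. If $s_{ji}<\infty$, this is the strong law of large numbers. Suppose that $s_{ji}=\infty$. A variance equals $\frac12\E(x-x')^2$ for independent copies $x,x'$, so it does not increase under projection onto $[-r,r]$. Applying this to the empirical distribution, we see that $\liminf\hat s_{ji}$ is almost surely at least the variance of the projected feature, for every integer $r$. These variances tend to infinity with $r$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
There are finitely many partitions. Hence Lemma \ref{lem:slln}, (\ref{eq:delta}) and $\delta_n\to0$ imply that almost surely $\bI_n\in\cO$ for all large $n$.

For $\bI\in\cO$, define $\xi_t^\bI\in\mathbb{R}^p$ by
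\begin{equation*}
\xi_{ti}^\bI=\frac{\mathbf 1_{\{Y_t=j\}}(X_{ti}-m_{ji})}{\sqrt{\pi_j|I_j|}},\qquad i\in I_j.
\end{equation*}
These vectors are i.i.d.\ and centered, with covariance matrix $\Gamma_\bI$. Their sum $S_n^\bI$ satisfies
\begin{equation*}
\frac{\|S_n^\bI\|_2^2}{n^2}=\sum_{j=1}^k\left(\frac{\hat\pi_j}{\pi_j}\right)^2\pi_j\ave_{i\in I_j}(\hat m_{ji}-m_{ji})^2.
\end{equation*}
By (\ref{eq:decomp}), for $\bI\in\cO$ the quantity $\sqrt{\cE(\bI,\bc)}$ is a weighted Euclidean norm of $(c_{ji}-m_{ji})$. The triangle inequality, (\ref{eq:delta}) and $\hat\pi_j/\pi_j\to1$ show that almost surely, for large $n$,
\begin{equation}\label{eq:repr}
\sqrt{\cE(\bI_n,\bc_n)}=(1+o(1))\frac{\|S_n^{\bI_n}\|_2}{n}+r_n,\qquad|r_n|\le(1+o(1))\sqrt{\delta_n}.
\end{equation}
For each $\bI\in\cO$, the law of the iterated logarithm gives $\limsup\|S_n^\bI\|_2^2/(2n\log\log n)=\lambda_{\max}(\Gamma_\bI)$, and $S_n^\bI=0$ almost surely if this eigenvalue is zero. This proves (a), as well as the upper bound and the equality in (b). Part (c) follows from (\ref{eq:repr}) and the central limit theorem.

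It remains to prove positivity in (b), where $\bI_n$ may move among the optimal partitions. Since $W^*(\mu)>0$, each $\xi_t^\bI$ with $\bI\in\cO$ has a coordinate with positive variance. Choose one such coordinate for each $\bI$, and collect them into a vector in $\mathbb{R}^{\cO}$ with covariance matrix $\Sigma$. No row of $\Sigma^{1/2}$ is zero, and finitely many hyperplanes cannot cover the unit ball. Hence some $z=\Sigma^{1/2}u$ with $\|u\|_2\le1$ has no zero coordinate. Almost surely, $z$ is a limit point of the normalized sums, so
\begin{equation*}
\limsup_{n\to\infty}\ \min_{\bI\in\cO}\frac{\|S_n^\bI\|_2^2}{2n\log\log n}\ge\min_{\bI\in\cO}z_\bI^2>0.
\end{equation*}
Together with (\ref{eq:repr}), this finishes the proof.
\end{proof}

\section{Proof of the Minimax Results}\label{sec:proof2}
This section proves Theorems \ref{thm:minimax} and \ref{thm:plain}. By rescaling, we assume $\sigma=1$, so that $K=1+4M^2\ge1$ and $s_{ji}\le1$. The letter $A$ denotes a constant that depends only on $q$ and may change from line to line. We call class $j$ frequent if $a_j<1$, in which case $n\pi_ja_j=L$. Since $\varphi_ja_j\le L/n$ for every $j$, the Cauchy--Schwarz inequality and (\ref{eq:sum}) give
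\begin{equation}\label{eq:psi}
\Psi:=\sum_{j=1}^k\varphi_j\sqrt{a_j}\le2\min\left\{\Phi,\sqrt{\Phi kL/n}\right\}.
\end{equation}
For $\mu\in\cP(\pi)$, let $D_{ji}=\hat m_{ji}-m_{ji}$ and define
\begin{gather*}
T_j=\max_{1\le i\le p}\frac{N_jD_{ji}^2}{\hat s_{ji}+D_{ji}^2+2},\\
g_{ji}=\frac1n\sum_{t=1}^n\mathbf 1_{\{Y_t=j\}}\left[s_{ji}-(X_{ti}-m_{ji})^2\right]=\hat\pi_j(s_{ji}-\hat s_{ji}-D_{ji}^2).
\end{gather*}

When $p$ is large, neither the sample means nor the sample variances are uniformly accurate. The upper bound rests on two weaker facts. A bad sample mean comes with a large sample variance, which the empirical risk detects, and a sample variance is rarely much too small. We need six lemmas, four for the upper bound and two for the lower bound.

The first lemma is a standard self-normalized bound. It combines an exponential inequality of \citet{bercu2008} with the method of mixtures \citep{delapena2004}, and we include the short proof.

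\begin{lemma}\label{lem:self}
We have $\E e^{T_j/4}\le2p$ and $\E T_j\le4L$. If $N_j\ge1$ and $T_j\le N_j/2$, then
\begin{equation}\label{eq:self}
D_{ji}^2\le\frac{2T_j}{N_j}(\hat s_{ji}+2)\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the labels, suppose that $N=N_j\ge1$, and fix $i$. Let $S$ and $V$ be the sum and the sum of squares of $X_{ti}-m_{ji}$ over the samples in class $j$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, gives
\begin{equation*}
\E\exp\left(\lambda S-\lambda^2(V+N)/2\right)\le1,\qquad\lambda\in\mathbb{R}.
\end{equation*}
Integrating over $\lambda\sim\mathcal N(0,1/N)$, we obtain
\begin{equation*}
\E\left[\sqrt{\frac{N}{V+2N}}\exp\left(\frac{S^2}{2(V+2N)}\right)\right]\le1.
\end{equation*}
By the Cauchy--Schwarz inequality and $\E V\le N$,
\begin{equation*}
\E\exp\left(\frac{S^2}{4(V+2N)}\right)\le\left(\E\sqrt{\frac{V+2N}{N}}\right)^{1/2}\le3^{1/4}\le2.
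\end{equation*}
The ratio $S^2/(V+2N)$ is the $i$-th term in the definition of $T_j$. Summing over $i$ proves the first claim, and Jensen's inequality proves the second. Finally, (\ref{eq:self}) follows by rearranging $D_{ji}^2\le(T_j/N_j)(\hat s_{ji}+D_{ji}^2+2)$.
\end{proof}

The next lemma uses the fact that nonnegative variables have light lower tails \citep[see][]{maurer2003}. For $q>4$, its last step is the argument of \citet{bennett1962}.

\begin{lemma}\label{lem:mgf}
There is a constant $A_0$, depending only on $q$, with the following property. If $Z\ge0$, $\E Z^{q/2}\le1$, $0<a\le1$ and $\lambda=a^{1-\beta}/(\beta C_q)$, then
\begin{equation*}
\E e^{\lambda(\E Z-Z)}\le1+a\left(1/\beta-1+A_0\sqrt a\right).
\end{equation*}
\end{lemma}

\begin{proof}
First let $q\le4$, so that $1-\beta=2/q$. Put $\theta=e^{-\lambda Z}$. By the definition of $C_q$ and the weighted arithmetic--geometric mean inequality,
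\begin{equation*}
e^{-\lambda Z}-1+\lambda Z=\lambda Z(1-\theta)-f(\theta)\le\frac1\beta\left(aZ^{q/2}\right)^{1-\beta}f(\theta)^\beta-f(\theta)\le\left(\frac1\beta-1\right)aZ^{q/2}.
\end{equation*}
Taking expectations and using $1+x\le e^x$, we get $\E e^{\lambda(\E Z-Z)}\le e^{(1/\beta-1)a}\le1+(1/\beta-1)a+Aa^2$.

Now let $q>4$, so that $\beta=1/2$ and $\lambda=2\sqrt a/C_q$. Write $\E Z=\varepsilon^{1-2/q}$ with $\varepsilon\in[0,1]$. H\"older's inequality gives
\begin{equation*}
\E Z^2\le(\E Z)^{(q-4)/(q-2)}\left(\E Z^{q/2}\right)^{2/(q-2)}\le\varepsilon^b.
\end{equation*}
Hence $\Var Z\le\varepsilon^b(1-\varepsilon)\le C_q^2/2$, where the last inequality is an equality at $\varepsilon=b/(1+b)$. Since $\E Z-Z\le1$ and $(e^x-1-x)/x^2$ is increasing,
\begin{equation*}
\E e^{\lambda(\E Z-Z)}\le1+\frac{C_q^2}{2}(e^\lambda-1-\lambda)\le1+a+Aa^{3/2}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:select}
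Let $G=\max_\bI\sum_{j\text{ frequent}}\ave_{i\in I_j}(g_{ji})_+$. Then $\E G\le C_q\Phi+A(\Phi L^{-\beta/2}+\Psi)$.
\end{lemma}

\begin{proof}
Fix a frequent class $j$. Apply Lemma \ref{lem:mgf} to $(X_{ti}-m_{ji})^2$ given $Y_t=j$. By the independence of the samples,
\begin{equation}\label{eq:mgf}
\E e^{n\lambda g_{ji}}\le\exp\left\{n\pi_ja\left(1/\beta-1+A_0\sqrt a\right)\right\}.
\end{equation}
We use this bound twice, together with $x_+\le e^x$.

First take $a=a_j$, so that $1/(n\lambda)=\beta C_q\varphi_j/L$. The number $z_j=C_q\varphi_j(1+\beta A_0\sqrt{a_j})$ satisfies $n\lambda z_j=L(1/\beta+A_0\sqrt{a_j})$. Therefore
\begin{equation*}
\E\left(\max_ig_{ji}-z_j\right)_+\le\frac1{n\lambda}\sum_{i=1}^p\E e^{n\lambda(g_{ji}-z_j)}\le\frac{pe^{-L}}{n\lambda}\le\frac{A\varphi_j}{L}.
\end{equation*}
It follows that $U=\sum_{j\text{ frequent}}(\max_ig_{ji}-C_q\varphi_j)_+$ satisfies $\E U\le A(\Phi/L+\Psi)$.

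Next take $a=a_j/L=1/(n\pi_j)$, which is at most 1 because $L>1$. The right side of (\ref{eq:mgf}) is then at most $A$, and $1/(n\lambda)=\beta C_q\varphi_jL^{-\beta}$. Hence $\E(g_{ji})_+\le A\varphi_jL^{-\beta}$.

We now bound $G$ in two ways. Replacing each average by a maximum and using (\ref{eq:sum}) gives
\begin{equation*}
G\le C_q\Phi+U+\frac{C_q\Phi}{k-1}.
\end{equation*}
On the other hand, every partition has a class $J$ with $|I_J|\ge p/k$, and $\sum_{j\ne J}\varphi_j\le\Phi$ whatever $J$ is. Replacing the averages by maxima only for $j\ne J$ gives
\begin{equation*}
G\le C_q\Phi+U+\frac kp\sum_{j\text{ frequent}}\sum_{i=1}^p(g_{ji})_+.
\end{equation*}
Consequently $\E G\le C_q\Phi+\E U+A\Phi\min\{1/(k-1),kL^{-\beta}\}$. The minimum is at most the geometric mean of its two terms, which is at most $\sqrt2L^{-\beta/2}$.
\end{proof}

The nonnegative term $H$ in the next lemma will allow us to remove the truncation later.

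\begin{lemma}\label{lem:upper}
Let $(\bI,\bc)$ be a $\delta_n$-minimizer, and let $H=\sum_{j=1}^k\hat\pi_j\ave_{i\in I_j}(\hat s_{ji}-K)_+$. Then
\begin{equation*}
\E\left[\cE(\bI,\bar\bc)+H\right]\le C_q\Phi+AK(\Phi L^{-\beta/2}+\Psi)+2\delta_n.
\end{equation*}
\end{lemma}

\begin{proof}
For $i\in I_j$, let $\ell_{ji}=s_{ji}+(\bar c_{ji}-m_{ji})^2$ and $e_{ji}=c_{ji}-\hat m_{ji}$. Then $\ell_{ji}\le K$, and $W(\bI,\bar\bc,\mu)=\sum_j\pi_j\ave_{i\in I_j}\ell_{ji}$. We claim that if $N_j\ge1$, then
\begin{equation}\label{eq:point}
\ell_{ji}\le\min\{\hat s_{ji},K\}+2e_{ji}^2+(s_{ji}-\hat s_{ji}-D_{ji}^2)_++\frac{18KT_j}{N_j}.
\end{equation}
If $\hat s_{ji}\ge K$ or $T_j>N_j/2$, this follows from $\ell_{ji}\le K$. Otherwise, (\ref{eq:self}) gives $D_{ji}^2\le6KT_j/N_j$. Since $|m_{ji}|\le M$, truncation does not increase the distance to $m_{ji}$. Hence
\begin{equation*}
\ell_{ji}\le s_{ji}+2e_{ji}^2+2D_{ji}^2=\hat s_{ji}+2e_{ji}^2+(s_{ji}-\hat s_{ji}-D_{ji}^2)+3D_{ji}^2,
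\end{equation*}
which proves the claim.

For a frequent class, we use $\pi_j\ell_{ji}\le\hat\pi_j\ell_{ji}+K|\pi_j-\hat\pi_j|$, followed by (\ref{eq:point}) if $N_j\ge1$. For any other class, we use $\pi_j\ell_{ji}\le K\pi_j=K\varphi_j\sqrt{a_j}$. Moreover, $\min\{\hat s_{ji},K\}+(\hat s_{ji}-K)_+=\hat s_{ji}$, and (\ref{eq:delta}) gives $\sum_j\hat\pi_j\ave_{i\in I_j}(\hat s_{ji}+2e_{ji}^2)\le W^*(\mu_n)+2\delta_n$. Adding up, we obtain
\begin{equation*}
W(\bI,\bar\bc,\mu)+H\le W^*(\mu_n)+2\delta_n+G+K\Psi+K\sum_{j\text{ frequent}}\left(\frac{18T_j}{n}+|\pi_j-\hat\pi_j|\right).
\end{equation*}
Evaluating the empirical risk at a fixed optimal pair shows that $\E W^*(\mu_n)\le W^*(\mu)$. For a frequent class, Lemma \ref{lem:self} and $\beta\le1/2$ give
\begin{equation*}
\frac{\E T_j}{n}\le4\pi_ja_j\le4\varphi_j\sqrt{a_j},\qquad\E|\pi_j-\hat\pi_j|\le\sqrt{\frac{\pi_j}{n}}=\pi_j\sqrt{\frac{a_j}{L}}\le\frac{\varphi_j}{\sqrt L}.
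\end{equation*}
The result now follows from Lemma \ref{lem:select} and (\ref{eq:sum}).
\end{proof}

For the lower bound, we hide one feature of slightly smaller variance in each of the most frequent classes. We use symmetric versions of the two-point distributions that appear in lower bounds for mean estimation \citep{devroye2016}. For $\varepsilon\in(0,1)$ and $\theta\in(0,1]$, let $P$ and $Q$ be the symmetric distributions on $\{0,\pm\varepsilon^{-1/q}\}$ that put total mass $\varepsilon$ and $\theta\varepsilon$, respectively, on the nonzero points. We call $(P,Q)$ a test pair. Both distributions have mean zero and $q$-th absolute moment at most 1, and their variances differ by
\begin{equation*}
\Delta=(1-\theta)\varepsilon^{1-2/q}.
\end{equation*}
For $0<\rho\le1$, let $f_\rho(x)=[x^{1+\rho}-1-(1+\rho)(x-1)]/\rho$. Then $\int(dQ/dP)^{1+\rho}dP=1+\rho\chi_\rho$, where
\begin{equation}\label{eq:chi}
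\chi_\rho=\varepsilon f_\rho(\theta)+(1-\varepsilon)f_\rho\left(1+\frac{\varepsilon(1-\theta)}{1-\varepsilon}\right).
\end{equation}

\begin{lemma}\label{lem:pairs}
\begin{enumerate}[label=(\alph*)]
\item For every $a\in(0,1]$, there is a test pair with $\chi_1\le a/4$ and $\Delta\ge a^\beta/4$.
\item For every $C\in(0,C_q)$, there are $\rho,a_0\in(0,1)$ such that for every $a\in(0,a_0]$, there is a test pair with $\chi_\rho\le(1-\rho)a$ and $\Delta=Ca^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\chi_1=\varepsilon(1-\theta)^2/(1-\varepsilon)$. For (a), take $\varepsilon=a/2$ and $\theta=1/2$ if $q\le4$, and take $\varepsilon=1/2$ and $\theta=1-\sqrt a/2$ if $q>4$.

For (b), note that $f_\rho\to f$ pointwise as $\rho\to0$, and that $f_\rho(1+y)\sim(1+\rho)y^2/2$ as $y\to0$. If $q\le4$, choose $\theta\in(0,1)$ with $(1-\theta)/f(\theta)^\beta>C$. Then $\kappa=(C/(1-\theta))^{1/\beta}$ satisfies $\kappa f(\theta)<1$. With $\varepsilon=\kappa a$ we have $\Delta=Ca^\beta$, and (\ref{eq:chi}) gives $\chi_\rho/a\to\kappa f_\rho(\theta)$ as $a\to0$. If $q>4$, take $\varepsilon=b/(1+b)$ and $1-\theta=C\sqrt a\,\varepsilon^{2/q-1}$. Again $\Delta=Ca^\beta$, and as $a\to0$,
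\begin{equation*}
\frac{\chi_\rho}{a}\sim\frac{(1+\rho)\varepsilon(1-\theta)^2}{2(1-\varepsilon)a}=\frac{(1+\rho)C^2}{2\varepsilon^b(1-\varepsilon)}=(1+\rho)\frac{C^2}{C_q^2}.
\end{equation*}
In both cases, the limit is less than $1-\rho$ if $\rho$ is small enough. We fix such a $\rho$ and then choose $a_0$ small enough.
\end{proof}

The likelihood ratio bound in the last lemma follows the strong converse argument of \citet{arimoto1973}.

\begin{lemma}\label{lem:plant}
Let $1\le d\le k-1$, $r=p-d+1$ and $0<\rho\le1$. For $1\le j\le d$, let $(P_j,Q_j)$ be a test pair with parameters $\Delta_j$ and $\chi_{\rho,j}$. Then
\begin{equation*}
\cR\ge\sum_{j=1}^d\pi_j\Delta_j(1-\gamma_j),\qquad\text{where }\gamma_j=\exp\left\{-\frac{\rho}{1+\rho}\left(\log r-n\pi_j\chi_{\rho,j}\right)\right\}.
\end{equation*}
\end{lemma}

\begin{proof}
Choose an injection $\tau:\{1,\ldots,d\}\to\{1,\ldots,p\}$ uniformly at random, and define $\nu_\tau\in\cP(\pi)$ as follows. In class $j\le d$, the features are independent, feature $\tau(j)$ has distribution $Q_j$, and the others have distribution $P_j$. In the remaining classes, $X=0$. An optimal partition sets $I_j=\{\tau(j)\}$ for $j\le d$ and divides the other $p-d\ge k-d$ features among the other $k-d\ge1$ classes. So by (\ref{eq:decomp}), the output of any rule satisfies
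\begin{equation*}
\cE(\bI,\bc)\ge\sum_{j=1}^d\pi_j\Delta_j\left(1-w_{j,\tau(j)}\right),\qquad\text{where }w_{j,i}=\frac{\mathbf 1_{\{i\in I_j\}}}{|I_j|}.
\end{equation*}
It suffices to show that $\E w_{j,\tau(j)}\le\gamma_j$, where the expectation includes $\tau$.

Fix $j$ and condition on the values $\tau(j')$ for $j'\ne j$. Then $\tau(j)$ is uniform on a set $\mathcal U$ of size $r$. Let $\E_0$ refer to the distribution that agrees with $\nu_\tau$, except that all features of class $j$ have distribution $P_j$. When $\tau(j)=i$, the likelihood ratio of the training data with respect to this distribution is $V_i=\prod_{t:Y_t=j}(dQ_j/dP_j)(X_{ti})$, and
\begin{equation*}
\E_0V_i^{1+\rho}=(1+\pi_j\rho\chi_{\rho,j})^n\le\exp(n\pi_j\rho\chi_{\rho,j}).
\end{equation*}
Since $\sum_iw_{j,i}=1$, the conditional expectation of $w_{j,\tau(j)}$ is
\begin{equation*}
\frac1r\E_0\sum_{i\in\mathcal U}w_{j,i}V_i\le\frac1r\E_0\max_{i\in\mathcal U}V_i\le\frac1r\left(\sum_{i\in\mathcal U}\E_0V_i^{1+\rho}\right)^{1/(1+\rho)}\le\gamma_j.\qedhere
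\end{equation*}
\end{proof}

We can now combine these lemmas to obtain the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Part (a) follows from Lemma \ref{lem:upper}, $H\ge0$ and (\ref{eq:psi}). It implies the upper bounds in (b) and (c).

For the lower bound in (b), apply Lemma \ref{lem:plant} with $d=\lfloor k/2\rfloor$, $\rho=1$, and the test pairs of Lemma \ref{lem:pairs}(a) with $a=a_j$. Here $r^2\ge(p/2+1)^2\ge2p$, so $n\pi_j\chi_{1,j}\le L/4\le(\log r)/2$. Hence $\gamma_j\le r^{-1/4}\le2^{-1/4}$. The $\varphi_j$ are nonincreasing and $d\ge(k-1)/2$, so
\begin{equation*}
\cR\ge\frac{1-2^{-1/4}}{4}\sum_{j=1}^d\varphi_j\ge\frac{1-2^{-1/4}}{8}\Phi\ge\frac{\Phi}{60}.
\end{equation*}

For the lower bound in (c), fix $C\in(0,C_q)$ and take $\rho$ and $a_0$ from Lemma \ref{lem:pairs}(b). Let $d=\min\{k-1,\lfloor p-p/L\rfloor\}$. Since $k\le p$ and $p\to\infty$, we have $d/(k-1)\to1$. Also $r\ge p/L$, so $(\log r)/L\to1$. For $j\le d$ with $a_j\le a_0$, use the test pair of Lemma \ref{lem:pairs}(b) with $a=a_j$. Then $n\pi_j\chi_{\rho,j}\le(1-\rho)L$, so $\gamma_j\to0$ uniformly over these $j$. For the remaining $j\le d$, take $\theta=1$, so that $\Delta_j=0$. Each of these classes has $\varphi_j\le\pi_j\le L/(na_0)$. Lemma \ref{lem:plant} now gives
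\begin{equation*}
\cR\ge(1-o(1))\,C\left(\frac{d}{k-1}\Phi-\frac{kL}{na_0}\right)=(1-o(1))\,C\Phi.
\end{equation*}
Letting $C$ increase to $C_q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
For (a), write $(\bI,\bc)$ for the $\delta_n$-minimizer. Its centroids are the sample means, so (\ref{eq:decomp}) gives
\begin{equation}\label{eq:plain}
\cE(\bI,\bc)\le\cE(\bI,\bar\bc)+\sum_{j=1}^k\pi_j\ave_{i\in I_j}D_{ji}^2.
\end{equation}
Let $\Omega_j$ be the event that $N_j\ge n\pi_j/2$ and $T_j\le n\pi_j/8$. On this event, $\pi_j\le2\hat\pi_j$ and $T_j\le N_j/4$. By (\ref{eq:self}) and $\hat s_{ji}+2\le3K+(\hat s_{ji}-K)_+$, we then have
\begin{equation}\label{eq:good}
\pi_j\ave_{i\in I_j}D_{ji}^2\le\frac{12KT_j}{n}+\hat\pi_j\ave_{i\in I_j}(\hat s_{ji}-K)_+.
\end{equation}
The binomial Chernoff bound and Lemma \ref{lem:self} show that the probability of $\Omega_j^c$ is at most $e^{-n\pi_j/8}+2pe^{-n\pi_j/32}\le3pe^{-n\pi_j/32}$. Conditioning on the labels and using Jensen's inequality gives $\E|D_{ji}|^q\le\max\{1,M^q\}\le K^{q/2}$. By H\"older's inequality,
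\begin{equation}\label{eq:bad}
\E\left[\mathbf 1_{\Omega_j^c}\max_iD_{ji}^2\right]\le Kp^{2/q}\left(3pe^{-n\pi_j/32}\right)^{1-2/q}\le3Kpe^{-2n\pi_j/B}\le3Ke^{-n\pi_j/B}\le\frac{3KB}{n\pi_j},
\end{equation}
where the third inequality uses $n\pi_j\ge BL$. Combining (\ref{eq:plain}), (\ref{eq:good}), (\ref{eq:bad}) and $\E T_j\le4L$, we obtain
\begin{equation*}
\E\,\cE(\bI,\bc)\le\E\left[\cE(\bI,\bar\bc)+H\right]+\frac{AKkL}{n}.
\end{equation*}
All classes are frequent, so $kL/n=\sum_j\pi_ja_j\le\Psi$. Lemma \ref{lem:upper} and (\ref{eq:psi}) now prove (a).

For (b), let $X=0$ in the first $k-1$ classes. In class $k$, let one uniformly chosen feature equal $\pm p^{1/q}$ with a uniformly chosen sign, and let the other features be zero. This distribution belongs to $\cP(\pi)$. When $N_k=1$, every partition has zero empirical risk with sample mean centroids. So an empirical risk minimizer may let $I_k$ consist of the single nonzero feature that was observed, and its excess risk is then at least $\pi_kp^{2/q}\ge p^{2/q}/n$. Since $\pi_k\le1/2$ and $n\pi_k\ge1$, this event has probability $n\pi_k(1-\pi_k)^{n-1}\ge e^{-2n\pi_k}\ge p^{-1/q}$.
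\end{proof}

\begin{remark}
The lower bounds in Theorem \ref{thm:minimax} use independent features with zero means, whereas the upper bound allows any dependence and unknown means. Thus, in the setting of part (c), the leading term is entirely the cost of choosing the partition. For a fixed distribution, that cost eventually vanishes and only the error of the centroids remains. This explains why the rate in Theorem \ref{thm:as} is faster.
\end{remark}

\section{Discussion}\label{sec:discussion}
In this paper, we have sharpened the consistency theorem of \citet{fraiman2021} to an exact almost sure rate that holds whenever the optimal risk is positive and finite. We have also shown that their moment assumption allows no uniform rate, and we have determined the minimax excess risk under any higher moment assumption on the individual features. In particular, with balanced classes, uniform consistency is possible exactly when $k\log p=o(n)$.

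Like the original theorem, our results concern the risk $W$ and its approximate empirical minimizers. They do not bound the misclassification rate, and they do not show that the adapted $k$-means algorithm of \citet{fraiman2021} finds such a minimizer. For fixed $k$, however, an exact minimizer can be computed in polynomial time. Once the sizes $|I_j|$ are given, minimizing $F_n$ is a transportation problem, and there are only $\binom{p-1}{k-1}$ choices of sizes. Partition problems of this type were studied more generally by \citet{hwang1999}.

Two constants remain unknown. The first is the minimax constant when $p$ is fixed, or when the class sizes are comparable to $\log p$. In these cases Theorem \ref{thm:minimax} gives only the order. The second is the value of the upper limit in Theorem \ref{thm:as}(b) when several partitions are optimal.

\begin{thebibliography}{99}

\bibitem[Arimoto(1973)]{arimoto1973}
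S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Transactions on Information Theory}, 19:357--359, 1973.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P. L. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44:1802--1813, 1998.

\bibitem[Bennett(1962)]{bennett1962}
G. Bennett. Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57:33--45, 1962.

\bibitem[Bercu and Touati(2008)]{bercu2008}
B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18:1848--1869, 2008.

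\bibitem[Biau et~al.(2008)]{biau2008}
G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Transactions on Information Theory}, 54:781--790, 2008.

\bibitem[Blanchard et~al.(2025)]{blanchard2025}
M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226, 2025.

\bibitem[Chou(1994)]{chou1994}
P. A. Chou. The distortion of vector quantizers trained on $n$ vectors decreases to the optimum as $O_p(1/n)$. In \emph{IEEE International Symposium on Information Theory}, 1994.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004}
V. H. de la Pe\~na, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Devroye et~al.(2016)]{devroye2016}
L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44:2695--2725, 2016.

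\bibitem[Fraiman and Li(2020)]{fraiman2020}
N. Fraiman and Z. Li. Biclustering with alternating $k$-means. arXiv:2009.04550, 2020.

\bibitem[Fraiman and Li(2021)]{fraiman2021}
N. Fraiman and Z. Li. Classification with nearest disjoint centroids. arXiv:2109.10436, 2021.

\bibitem[Hall and Pham(2010)]{hall2010}
P. Hall and T. Pham. Optimal properties of centroid-based classifiers for very high-dimensional data. \emph{Annals of Statistics}, 38:1071--1093, 2010.

\bibitem[H{\o}gsgaard and Paudice(2025)]{hogsgaard2025}
M. M. H{\o}gsgaard and A. Paudice. Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673, 2025.

\bibitem[Hwang et~al.(1999)]{hwang1999}
F. K. Hwang, S. Onn, and U. G. Rothblum. A polynomial time algorithm for shaped partition problems. \emph{SIAM Journal on Optimization}, 10:70--81, 1999.

\bibitem[Klochkov et~al.(2021)]{klochkov2021}
Y. Klochkov, A. Kroshnin, and N. Zhivotovskiy. Robust $k$-means clustering for distributions with two moments. \emph{Annals of Statistics}, 49:2206--2230, 2021.

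\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Linder(2002)]{linder2002}
T. Linder. Learning-theoretic methods in vector quantization. In \emph{Principles of Nonparametric Learning}. Springer, 2002.

\bibitem[Maurer(2003)]{maurer2003}
A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4, Article 15, 2003.

\bibitem[Pollard(1981)]{pollard1981}
D. Pollard. Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 9:135--140, 1981.

\bibitem[Tibshirani et~al.(2002)]{tibshirani2002}
R. Tibshirani, T. Hastie, B. Narasimhan, and G. Chu. Diagnosis of multiple cancer types by shrunken centroids of gene expression. \emph{Proceedings of the National Academy of Sciences}, 99:6567--6572, 2002.

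\end{thebibliography}

\end{document}
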